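# Imitation Learning Without Stability: Sharp Compounding Rates for Spread Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavior cloning fits a policy to expert demonstrations and runs it in closed loop. With continuous actions, the fitting error $\varepsilon$ can be amplified exponentially in the horizon $H$, and the known remedies assume that the expert stabilizes the system. We show that stability is unnecessary when the expert's state distributions are smooth along the directions in which actions move the state.

Adding Gaussian noise to an arbitrary fitted policy reproduces every state distribution within total variation
$$O\big((H\varepsilon)^{\beta/(\beta+1)}\big),$$
where $\beta=1$ under a Fisher information bound and $\beta=2$ under a second-derivative bound. If the fitting error has $k$ bounded derivatives, cloning without noise achieves $O(H\varepsilon^{1-1/k})$. The smaller of these rates is optimal in both $H$ and $\varepsilon$ among all offline algorithms, even with known dynamics. We also show that deterministic Lipschitz policies cannot in general attain the exponent $2/3$.

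## 1. Introduction

Imitation learning builds a controller from demonstrations. Its simplest form, behavior cloning, regresses actions on states. The regression is accurate on the states visited by the expert, but the learned policy is evaluated on the states it visits itself. For discrete actions, this mismatch costs at most a polynomial factor in the horizon [1, 2]. Those results need accuracy in the zero-one or Hellinger sense, which is generally unavailable for a deterministic expert with continuous actions.

Simchowitz, Pfrommer and Jadbabaie [3] showed that the continuous problem is harder. When the dynamics may be unstable, every offline algorithm can suffer exponential amplification. They also proved that cloning succeeds if the demonstrations have sufficiently *spread* densities and the expert is smooth and stabilizes the closed loop.

Other positive results also rest on stability. They combine it with derivatives of the expert [4], stabilizing low-level controllers [5], or action chunking and noisy data collection [6, 7]. Recent analyses treat quantized actions [8] and delayed states under $1$-Lipschitz dynamics [9]. For uncontrolled chaotic systems, [10] obtains statistical accuracy from Jacobian accuracy and shadowing assumptions.

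This leaves a basic question, which to our knowledge has not been answered:

> Are spread demonstrations enough without any stability? If so, what is the optimal dependence on the horizon and on the fitting error?

The question matters because the two hypotheses work against each other. If expert trajectories contract at a rate $\rho<1$, the covariance of the state is $O(\rho^{2t})$. By the Cramér–Rao inequality, the Fisher information of its law then grows at least like $\rho^{-2t}$. Stability and a polynomial bound on this quantity can therefore coexist for only logarithmically many steps.

We answer the question with an idea from the analysis of deterministic diffusion samplers by Huang, Huang and Lin [11]. Applying the same learned map to two laws cannot increase their total variation distance, however strongly the map separates points. Each new error can thus be evaluated on the exact law. They split this error with an oracle scheme, so that the demanding smoothness requirements fall on the exact law and not on the learned function. In our setting, the oracle is the expert executed with the learner's action noise.

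| work | stability assumed | further requirement |
|---|---|---|
| [4] | expert closed loop | derivatives of the expert |
| [5] | local stabilizing controllers | synthesis of these controllers |
| [7] | expert closed loop | stable open loop, or noisy demonstrations |
| [3] | expert closed loop | spread states, smooth policies |
| **Theorem 3.5** | **none** | **spread states** |

*Table 1. Guarantees without exponential compounding. Stability typically controls the distance between paired trajectories. That stronger conclusion fails for chaotic experts, and we control state distributions and expected costs.*

### 1.1. Our Contributions

- **A reduction to regression.** Theorem 3.5 turns any estimate with error $\varepsilon$ into a policy with total variation error $O((H\varepsilon)^{\beta/(\beta+1)})$. The estimate may be discontinuous, and the expert may be stochastic. If actions enter additively, the drift need only be measurable, and the state dimension does not enter the bound.
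- **Cloning without noise.** Theorem 3.7 gives $O(H\varepsilon^{1-1/k})$ for $C^k$ errors.
- **Optimality.** Theorem 4.1 matches the better of these bounds up to a constant, for all offline algorithms and for Lipschitz costs.
- **The role of noise.** Theorem 4.2 shows that even Gaussian state distributions do not improve the exponent $2/3$. For $C^2$ experts, deterministic Lipschitz policies cannot beat the exponent $1/2$.

### 1.2. Notations

We write $\alpha(g)=\int g\,d\alpha$, and $F_\#\alpha$ for a pushforward. The total variation norm is $\|\cdot\|$, and $\mathrm{TV}(\alpha,\alpha')=\frac12\|\alpha-\alpha'\|$. The Hellinger distance and the Fisher information are given by
$$\mathrm{Hel}(\alpha,\alpha')^2=\int\big(\sqrt{d\alpha}-\sqrt{d\alpha'}\big)^2,\qquad I(p)=4\int|\nabla\sqrt p|^2 .$$
The symbol $|\cdot|$ denotes Euclidean and operator norms. Positive constants $c,C$ may change between lines. All maps are Borel measurable.

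## 2. Imitation Learning in Continuous Control

### 2.1. Expert and Learner

States $x_t\in\mathbb R^d$ and actions $u_t\in\mathbb R^m$ obey
$$x_{t+1}=f_t(x_t,u_t),\qquad x_0\sim\mu_0,\qquad 0\le t<H .$$
The expert uses a Markov policy $\pi_t^*$, and its state at time $t$ has law $\mu_t$. For a deterministic expert, we write $F_t(x)=f_t(x,\pi^*_t(x))$.

An *offline algorithm* receives $n$ independent expert trajectories and returns a policy, which may be randomized and history dependent. Let $\widehat\mu_t$ be the state law under the returned policy, with $\widehat\mu_0=\mu_0$. We measure
$$\mathrm{Err}=\max_{t\le H}\mathrm{TV}(\widehat\mu_t,\mu_t),\qquad 
\mathrm{Reg}=\sup_{(c_t)}\sum_{t=1}^H\big(\widehat\mu_t(c_t)-\mu_t(c_t)\big),$$
where the costs $c_t:\mathbb R^d\to[0,1]$ are $1$-Lipschitz. The bound $\mathrm{Reg}\le H\cdot\mathrm{Err}$ holds even without the Lipschitz restriction.

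### 2.2. Behavior Cloning

A Markov estimate $\widehat\pi_t$ has *error at most* $\varepsilon_t>0$ if there is a joint law of $(x,u^*,\widehat u)$ with
$$x\sim\mu_t,\qquad u^*\mid x\sim\pi_t^*(x),\qquad \widehat u\mid x\sim\widehat\pi_t(x),\qquad \mathbb E|\widehat u-u^*|^2\le\varepsilon_t^2. \tag{2.1}$$
For deterministic policies this is the root mean squared error on expert states. For generative policies it is a conditional Wasserstein error. We set $\varepsilon=H^{-1}\sum_t\varepsilon_t$.

### 2.3. Noisy Execution

Given noise levels $\sigma_t>0$, the learner plays
$$u_t=\widehat u_t+w_t,\qquad \widehat u_t\sim\widehat\pi_t(x_t),\qquad w_t\sim\mathcal N(0,\sigma_t^2\mathbb I_m), \tag{2.2}$$
with independent $w_t$. The demonstrations are unchanged, and no model of the dynamics is used.

## 3. Error Analysis and Main Results

We first describe how a deviation from the expert's action moves the next state.

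**Assumption 3.1.** There are maps $\Phi_{t,w}:\mathbb R^d\to\mathbb R^d$, jointly measurable in $w$ and the state, with $\Phi_{t,0}=\mathrm{id}$. For almost every expert pair $(x,u^*)$ at time $t$ and all $w\in\mathbb R^m$,
$$f_t(x,u^*+w)=\Phi_{t,w}\big(f_t(x,u^*)\big).$$

If $f_t(x,u)=f_t^0(x)+B_tu$, this holds with $\Phi_{t,w}(y)=y+B_tw$. It also holds for arbitrary $f_t$ if the expert is deterministic and $F_t$ is invertible. In that case $\Phi_{t,w}(y)=f_t(x,\pi_t^*(x)+w)$ with $x=F_t^{-1}(y)$.

**Assumption 3.2 (spread of order $\beta\in\{1,2\}$).** For each $t<H$ there are $\Lambda_t>0$, $\nu_t\ge0$, and a probability measure $\mu'$ with $\mathrm{TV}(\mu',\mu_{t+1})\le\nu_t$, such that $T_w=(\Phi_{t,w})_\#$ satisfies the following for all $w,w'$.

- If $\beta=1$, then
$$\mathrm{Hel}(T_w\mu',\mu')\le\Lambda_t|w|,\qquad \|T_wT_{w'}\mu'-T_{w+w'}\mu'\|\le\Lambda_t^2(|w|^2+|w'|^2).\tag{3.1}$$
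- If $\beta=2$, then
$$\|T_w\mu'+T_{-w}\mu'-2\mu'\|\le\Lambda_t^2|w|^2.\tag{3.2}$$

These conditions follow from ordinary smoothness of a density. The proof is in Appendix A.

**Proposition 3.3.** *Let $\mu'$ have density $p$.*

1. *If $\Phi_{t,w}(y)=y+B_tw$, then (3.1) holds whenever $\Lambda_t\ge\sup_{|e|=1}\|\partial_{B_te}\sqrt p\|_{L^2}$, and (3.2) holds whenever $\Lambda_t^2\ge\sup_{|e|=1}\|\partial_{B_te}^2p\|_{L^1}$.*
2. *Suppose $(y,w)\mapsto\Phi_{t,w}(y)$ is $C^3$, with derivatives of orders one to three bounded by $M$ for $|w|\le1$. Then (3.1) holds with $\Lambda_t^2=C(1+I(p))$, and (3.2) holds with $\Lambda_t^2=C\|p\|_{W^{2,1}}$, where $C=C(d,m,M)$.*

Part 2 applies when $f_t$ and $\pi_t^*$ have bounded derivatives of orders one to three and $F_t$ is a diffeomorphism with bounded inverse Jacobian.

**Remark 3.4.** We give two examples.

(a) Let the state be a position and a velocity, with actions added to the velocity. Suppose the expert starts from, and preserves, a law proportional to $e^{-U(q)-|v|^2/2}$. Part 1 gives $\Lambda_t=1$ and $\nu_t=0$ for both values of $\beta$, however chaotic the motion is.

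(b) Suppose $\mu_{t+1}$ has density $p$, and $\log p$ is $L$-Lipschitz on an open set $O$. Suppose also that the points within distance $r$ of $O^c$ have mass at most $\nu_t\le1/2$. This is a spread condition of the kind used in [3]. Put $\eta=\min\{1,\mathrm{dist}(\cdot,O^c)/r\}$ and $p'=\eta^2p/\int\eta^2p$. Then $\mathrm{TV}(p,p')\le\nu_t$, and the product rule gives $I(p')\le2L^2+16\nu_t/r^2$. Proposition 3.3 therefore applies to $p'$ with $\beta=1$.

Our main result imposes no regularity on the estimate.

**Theorem 3.5.** *Adopt Assumptions 3.1 and 3.2, and let $\widehat\pi$ satisfy (2.1). Set*
$$\kappa=\sqrt m\sum_{t<H}\Lambda_t\varepsilon_t,\qquad \nu=\sum_{t<H}\nu_t,\qquad \sigma_t^2=\frac{\lambda\,\varepsilon_t}{\sqrt m\,\Lambda_t},$$
*where $\lambda=1/4$ if $\beta=1$ and $\lambda=\kappa^{-1/3}$ if $\beta=2$. Then the policy (2.2) satisfies*
$$\mathrm{Err}\le\begin{cases}11\,\kappa^{1/2}+4\nu,&\beta=1,\\ 7\,\kappa^{2/3}+4\nu,&\beta=2.\end{cases}$$

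For bounded $\Lambda_t$ and $\nu=0$, the error stays small as long as $H\ll1/\varepsilon$. A Lipschitz comparison of trajectories reaches only horizons of order $\log(1/\varepsilon)$.

When the estimate is smooth, the noise can be omitted.

**Assumption 3.6.** The expert and the estimate are deterministic. Each $\mu_t$ has a positive density $p_t$ with $L$-Lipschitz logarithm. The map $f_t$ is $M$-Lipschitz in the action, and $F_t$ is a $C^1$ diffeomorphism with $|(\nabla F_t)^{-1}|\le M$. For an integer $k\ge1$, the closed-loop error
$$E_t(x)=f_t(x,\widehat\pi_t(x))-F_t(x)$$
is $C^k$ and satisfies $|\nabla^kE_t|\le M$.

**Theorem 3.7.** *Under Assumption 3.6 and (2.1) with $\varepsilon\le1$, executing $\widehat\pi$ without noise gives*
$$\mathrm{Err}\le C(d,k,L,M)\,H\varepsilon^{1-1/k}.$$

### 3.1. Proof Mechanism Without Stability

Let $\widehat P_t$ be the state transition kernel of (2.2). Define $K_tg(y)=\mathbb E\,g(\Phi_{t,w}y)$ with $w\sim\mathcal N(0,\sigma_t^2\mathbb I_m)$. We compare three ways of taking one step from $\mu_t$.

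| step | action | resulting law |
|---|---|---|
| expert | $u^*$ | $\mu_{t+1}$ |
| oracle | $u^*+w$ | $\mu_{t+1}K_t$ |
| learner | $\widehat u+w$ | $\mu_t\widehat P_t$ |

Following [11], we decompose
$$\widehat\mu_{t+1}-\mu_{t+1}=\underbrace{(\widehat\mu_t-\mu_t)\widehat P_t}_{I_1}+\underbrace{\mu_t\widehat P_t-\mu_{t+1}K_t}_{I_2}+\underbrace{\mu_{t+1}K_t-\mu_{t+1}}_{I_3}.\tag{3.3}$$
The norm of $I_1$ is at most that of the incoming error. The estimate enters $I_2$ only on expert states, and $I_3$ does not involve it. Summing norms would give $H(\varepsilon/\sigma+\sigma^\beta)$, and hence $H\varepsilon^{\beta/(\beta+1)}$.

The optimal power of $H$ needs a further step. We bound the action of $I_2$ and $I_3$ on a test function by its conditional standard deviation under the learner. We then show that the corresponding variances sum to a constant, although they are averaged over the *expert's* states.

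Total variance arguments of this type appear in [2, 12]. Smoothing a policy by noise is also used in [5], together with a "replica" kernel that preserves the expert's marginals. Our identity (5.4) is a signed analogue of that construction. The exponent $1-1/k$ in Theorem 3.7 comes from the interpolation argument of [11, 13].

**Remark 3.8.** For $\beta=1$, the prescribed variance is of order $\varepsilon_t$ and does not depend on $H$. It is much larger than the residual variance $\varepsilon_t^2$ that a Gaussian likelihood fit would select. A bound for arbitrary noise levels is given in (5.6).

**Remark 3.9.** If a cost with values in $[0,1]$ also depends on the action and is $1$-Lipschitz in it, then its expected gap at time $t$ is at most $\mathrm{Err}+\varepsilon_t+\sqrt m\,\sigma_t$.

## 4. Results for General Offline Algorithms

Suppose all three assumptions hold, with bounded constants and $\nu=0$. Choosing the better of Theorems 3.5 and 3.7 gives $\mathrm{Err}\le C\Delta$ and $\mathrm{Reg}\le CH\Delta$, where
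$$\Delta=\min\Big\{1,\ (H\varepsilon)^{\beta/(\beta+1)},\ H\varepsilon^{1-1/k}\Big\}.$$
No algorithm improves on this.

**Theorem 4.1.** *Let $d,k,n,H\ge1$, $\beta\in\{1,2\}$ and $\varepsilon\in(0,1]$. There is a finite family of problems with $m=1$, a common initial law, and common time-varying linear dynamics, with the following properties.*

1. *Every member satisfies Assumptions 3.1, 3.2 and 3.6 with $\widehat\pi=0$, $\varepsilon_t=\varepsilon$, $\nu_t=0$, and $\Lambda_t,L,M\le C(d,k)$.*
2. *Every offline algorithm, even one that knows the family, has $\mathbb E\,\mathrm{Err}\ge c(d,k)\Delta$ on some member.*
3. *If $H\ge\max\{2,\,2\log_2(1/\varepsilon)\}$, it also has $\mathbb E\,\mathrm{Reg}\ge c(d,k)H\Delta$ on some member.*

Taking $k=1$ shows that both rates in Theorem 3.5 are sharp on their own.

The next result shows that smoother state distributions do not raise the exponent $2/3$, and that deterministic Lipschitz policies can fail to reach it. Here the learner does not know the dynamics.

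**Theorem 4.2.** *Let $H=1$, $n\ge1$ and $\varepsilon\in(0,1]$. In each case below there is a finite family of problems in which $\mu_0=\mu_1$ is Gaussian, Assumptions 3.1 and 3.2 hold with $\beta=2$, $\Lambda_0=2$, $\nu_0=0$, and the estimate $\widehat\pi=0$ has error at most $\varepsilon$.*

*(a) Every offline algorithm has $\mathbb E\,\mathrm{Err}\ge c\,\varepsilon^{2/3}$ on some member.*

*(b) Given $k,L_0\ge1$, the experts have $C^k$ norm at most $C(k)$. Every algorithm that returns deterministic $L_0$-Lipschitz policies has $\mathbb E\,\mathrm{Err}\ge cL_0^{-1}\varepsilon^{1-1/k}$ on some member.*

For $k=2$ in (b), noisy execution achieves order $\varepsilon^{2/3}$, while these policies incur order $\varepsilon^{1/2}$. For $k=1$, their error does not tend to zero.

## 5. One-Step Estimates and Main Proofs

For $g:\mathbb R^d\to[0,1]$, define
$$D_t(g)=\mu_t(\widehat P_tg)-\mu_{t+1}(g),\qquad v_t(g)=\mu_t\big(\widehat P_t(g^2)-(\widehat P_tg)^2\big).$$
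Put
$$h_t=\frac{\varepsilon_t}{2\sigma_t},\qquad b_t=\sqrt m\,\Lambda_t\sigma_t,\qquad a_t=\begin{cases}h_t+2b_t,&\beta=1,\\ h_t,&\beta=2.\end{cases}$$

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2 and (2.1), for every $\sigma_t>0$,*
$$|D_t(g)|\le2a_t\sqrt{v_t(g)}+a_t^2+4(b_t^2+\nu_t).$$

### 5.1. Proof of Theorem 5.1

We drop the index $t$ from $\Phi,\widehat P,K,\sigma,\Lambda,a,b,h$, and write $v=v_t(g)$. By (3.3), $D_t(g)=I_2(g)+I_3(g)$.

We use two elementary inequalities. If $|\psi|\le1$ and $\mathrm{Hel}(\alpha,\alpha')\le s$, then
$$|\alpha'(\psi)-\alpha(\psi)|\le2s\|\psi\|_{L^2(\alpha)}+s^2,\qquad \|\psi\|_{L^2(\alpha')}\le\|\psi\|_{L^2(\alpha)}+s.\tag{5.1}$$
The first follows from the Cauchy–Schwarz inequality and the identity
$$d\alpha'-d\alpha=2\sqrt{d\alpha}\,\big(\sqrt{d\alpha'}-\sqrt{d\alpha}\big)+\big(\sqrt{d\alpha'}-\sqrt{d\alpha}\big)^2.$$
The second is the triangle inequality in $L^2$.

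**Estimate for $I_2$.** Draw $(x,u^*,\widehat u)$ as in (2.1), and put $y=f_t(x,u^*)$, so that $y\sim\mu_{t+1}$. Adjoin a variable $w$ in two ways. Under $\alpha$, its conditional law is $\mathcal N(\widehat u-u^*,\sigma^2\mathbb I_m)$. Under $\alpha'$, it is $\mathcal N(0,\sigma^2\mathbb I_m)$. Then
$$\mathrm{Hel}(\alpha,\alpha')^2=2\,\mathbb E\big[1-e^{-|\widehat u-u^*|^2/(8\sigma^2)}\big]\le h^2 .$$

Let $\psi=g(\Phi_wy)-\widehat Pg(x)$. By Assumption 3.1, under $\alpha$ the point $\Phi_wy$ is one step of the learner from $x$. Therefore
$$\alpha(\psi)=0,\qquad \alpha(\psi^2)=v,\qquad \alpha'(\psi)=-I_2(g).$$
Define $\overline v=\int\mathrm{Var}_w\big[g(\Phi_wy)\big]\,\mu_{t+1}(dy)$, where $w\sim\mathcal N(0,\sigma^2\mathbb I_m)$. The mean minimizes the mean squared deviation, so $\overline v\le\alpha'(\psi^2)$. Now (5.1) gives
$$|I_2(g)|\le2h\sqrt v+h^2,\qquad \sqrt{\overline v}\le\sqrt v+h.\tag{5.2}$$

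**Estimate for $I_3$.** Replacing $\mu_{t+1}$ by $\mu'$ gives
$$|I_3(g)|\le|\mu'(Kg)-\mu'(g)|+2\nu_t.\tag{5.3}$$
If $\beta=2$, the symmetry of the noise and (3.2) give
$$\|\mu'K-\mu'\|\le\tfrac12\,\mathbb E\|T_w\mu'+T_{-w}\mu'-2\mu'\|\le b^2/2 .$$
Together with (5.2), this proves the theorem for $\beta=2$.

Now let $\beta=1$. Take independent $w,w''\sim\mathcal N(0,\sigma^2\mathbb I_m)$, and set
$$w'=-\tfrac12w+\tfrac{\sqrt3}2w''.$$
Each of $-w$, $w'$ and $w+w'$ has the same law as $w$. Put $\psi_w=g\circ\Phi_w-Kg$. We claim that
$$\mu'(g)-\mu'(Kg)=\mathbb E\big[(T_{-w}\mu'-T_{w'}\mu')(\psi_w)\big]+\mathcal R,\qquad|\mathcal R|\le4b^2.\tag{5.4}$$

The function $Kg$ contributes nothing to the expectation, because $-w$ and $w'$ have the same law. What remains is
$$\mathbb E\,(T_wT_{-w}\mu')(g)-\mathbb E\,(T_wT_{w'}\mu')(g).$$
By (3.1), the first term is within $2b^2$ of $\mu'(g)$. The second is within $2b^2$ of $\mathbb E(T_{w+w'}\mu')(g)=\mu'(Kg)$. This proves (5.4).

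We have $|\psi_w|\le1$ and
$$\mathbb E\|\psi_w\|_{L^2(\mu')}^2=\int\mathrm{Var}_w[g(\Phi_wy)]\,\mu'(dy)\le\overline v+\nu_t.$$
For $z=-w$ or $z=w'$, inequalities (5.1) and (3.1) give
$$\mathbb E\big|(T_z\mu'-\mu')(\psi_w)\big|\le\mathbb E\big[2\Lambda|z|\,\|\psi_w\|_{L^2(\mu')}+\Lambda^2|z|^2\big]\le2b\sqrt{\overline v+\nu_t}+b^2.$$
Insert this into (5.4) and (5.3). Using $4b\sqrt{\nu_t}\le2b^2+2\nu_t$ and (5.2), we obtain
$$|I_3(g)|\le4b\sqrt{\overline v+\nu_t}+6b^2+2\nu_t\le4b(\sqrt v+h)+8b^2+4\nu_t .$$
Adding the bound on $I_2$ gives $2(h+2b)\sqrt v+(h+2b)^2+4(b^2+\nu_t)$, as claimed. ∎

### 5.2. Proof of Theorem 3.5

Fix $T\le H$ and $\varphi:\mathbb R^d\to[0,1]$. Define the learner's value functions by $V_T=\varphi$ and $V_t=\widehat P_tV_{t+1}$. They take values in $[0,1]$, which is the dual form of the bound on $I_1$. Set
$$A^2=\sum_{t<H}a_t^2,\qquad\delta=4\sum_{t<H}(b_t^2+\nu_t),\qquad W=\sum_{t<T}v_t(V_{t+1}).$$
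By telescoping, Theorem 5.1 and the Cauchy–Schwarz inequality,
$$|\widehat\mu_T(\varphi)-\mu_T(\varphi)|=\Big|\sum_{t<T}D_t(V_{t+1})\Big|\le2A\sqrt W+A^2+\delta.\tag{5.5}$$

To bound $W$, observe that
$$v_t(V_{t+1})=\mu_{t+1}(V_{t+1}^2)-\mu_t(V_t^2)+D_t(V_{t+1}^2).$$
Squaring is $2$-Lipschitz on $[0,1]$, so $v_t(g^2)\le4v_t(g)$. Summing over $t$ and applying Theorem 5.1 to $V_{t+1}^2$ yields
$$W\le1+4A\sqrt W+A^2+\delta.$$

Suppose $5A+\delta<1$. Then $W\le2+4A\sqrt W$, so $\sqrt W\le\sqrt2+4A<2.3$. By (5.5),
$$\mathrm{Err}\le5\Big(\sum_{t<H}a_t^2\Big)^{1/2}+4\sum_{t<H}(b_t^2+\nu_t).\tag{5.6}$$
If $5A+\delta\ge1$, this inequality is trivial.

Finally, put $\kappa_t=\sqrt m\,\Lambda_t\varepsilon_t$. The prescribed noise levels give $b_t^2=\lambda\kappa_t$ and $h_t^2=\kappa_t/(4\lambda)$.

- For $\beta=1$, we have $a_t=2\sqrt{\kappa_t}$, so the right side of (5.6) is $10\sqrt\kappa+\kappa+4\nu$. This proves the claim when $\kappa\le1$, and the claim is trivial otherwise.
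- For $\beta=2$, the right side is $\frac52\kappa^{2/3}+4\kappa^{2/3}+4\nu$. ∎

### 5.3. Proof of Theorem 3.7

Write $\widehat F_t=F_t+E_t$. Pushforwards do not increase total variation, so
$$\mathrm{TV}(\widehat\mu_{t+1},\mu_{t+1})\le\mathrm{TV}(\widehat\mu_t,\mu_t)+\mathrm{TV}\big((\widehat F_t)_\#\mu_t,\mu_{t+1}\big).\tag{5.7}$$
The map $\widehat F_t$ need not be injective. We first find a large set on which it is.

Put $\ell=\varepsilon^{1/k}\le1$. By Lemma B.1,
$$\sup_{B(x,\ell)}\big(\ell^{-1}|E_t|+|\nabla E_t|\big)\le\omega(x):=\frac{C}{\ell\,|B(x,\ell)|}\int_{B(x,\ell)}|E_t|+CM\ell^{k-1}.$$
The density $p_t$ changes by a factor of at most $e^L$ over a distance $\ell$, and $\mu_t(|E_t|)\le M\varepsilon_t$. Fubini's theorem therefore gives
$$\mu_t(\omega)\le C\big(\varepsilon_t/\ell+\ell^{k-1}\big).\tag{5.8}$$

Let $\Omega=\{\omega\le1/(2M)\}$, so that $\mu_t(\Omega^c)\le2M\mu_t(\omega)$. Suppose $x,x'\in\Omega$ have the same image under $\widehat F_t$. Since $F_t^{-1}$ is $M$-Lipschitz,
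$$|x-x'|\le M|E_t(x)-E_t(x')|\le\ell .$$
The gradient bound on $B(x,\ell)$ now bounds the middle expression by $|x-x'|/2$. Hence $x=x'$.

The Jacobian of $\widehat F_t$ is nonsingular on $\Omega$. Thus the pushforward of $p_t\mathbf 1_\Omega$ has a density $q$, with $q(\widehat F_tx)=p_t(x)/|\det\nabla\widehat F_t(x)|$ for $x\in\Omega$. Also $p_t(x)=p_{t+1}(F_tx)\,|\det\nabla F_t(x)|$. On $\Omega$ we obtain
$$\frac{p_{t+1}(\widehat F_tx)}{q(\widehat F_tx)}=\frac{p_{t+1}(\widehat F_tx)}{p_{t+1}(F_tx)}\,\big|\det\big(\mathbb I_d+\nabla E_t(\nabla F_t)^{-1}\big)\big|\ge e^{-L\omega}(1-M\omega)^d\ge1-(L+dM)\omega.$$
Consequently,
$$1-\mathrm{TV}\big((\widehat F_t)_\#\mu_t,\mu_{t+1}\big)\ge\int\min\{q,p_{t+1}\}\ge1-(2M+L+dM)\,\mu_t(\omega).$$
Summing (5.7) and using (5.8) gives $\mathrm{Err}\le CH(\varepsilon/\ell+\ell^{k-1})=2CH\varepsilon^{1-1/k}$. ∎

## 6. Proofs of the Lower Bounds

### 6.1. A Common Construction

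We use a hypercube of bumps, as in Assouad's method. Fix two smooth $1$-Lipschitz functions on $\mathbb R^d$:

- $\chi$ takes values in $[0,1]$, is supported in $[\frac14,\frac34]^d$, and is not identically zero.
- $\zeta$ takes values in $[-\frac12,\frac12]$, is supported in $(0,1)^d$, and equals $c_1X_1$ on $[\frac18,\frac78]^d$ for some $c_1\in(0,1]$.

Given $\ell\in(0,1]$, take $R\ge\max\{1,\ell n^{1/d}\}$ and $J=\{0,\dots,\lfloor R/\ell\rfloor-1\}^d$. For $j\in J$ and $\theta\in\{\pm1\}^J$, define
$$Q_j=\ell\big(j+[0,1)^d\big),\quad \chi_j(x)=\chi(x/\ell-j),\quad \zeta_j(x)=\zeta(x/\ell-j),\quad S_\theta=\sum_{j\in J}\theta_j\chi_j .$$
The initial density is $p_0(x)=\prod_iR^{-1}q_0(x_i/R)$, where $q_0$ is either $1/(\pi\cosh)$ or the standard normal density.

Let $U$ be the set of $j\in J$ for which no demonstration starts in $Q_j$. Each cell has mass at most $1/(2n)$, so $\mathbb P(j\in U)\ge1/2$. Moreover, $p_0\ge cR^{-d}$ on the cells, and $|J|\ge(R/(2\ell))^d$. Hence
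$$\mathbb E\sum_{j\in U}\mu_0(\chi_j)\ge c_2=c_2(d)>0.\tag{6.1}$$

Draw $\theta$ uniformly. It suffices to bound the risk averaged over $\theta$. In every family below, a demonstration starting in $Q_j$ depends on $\theta$ only through $\theta_j$. One starting outside the cells does not depend on $\theta$. Thus, given the demonstrations, the returned policy and the signs outside $U$, the signs $(\theta_j)_{j\in U}$ are independent and uniform.

Our test function is
$$G=-\sum_{j\in U}\theta_j\zeta_j .$$
It is $\ell^{-1}$-Lipschitz, takes values in $[-\frac12,\frac12]$, and has conditional mean zero at every point.

### 6.2. Proof of Theorem 4.1

If $H\varepsilon>1$, we run the construction with $1/H$ in place of $\varepsilon$, which gives $\ell=1$ below. So assume $H\varepsilon\le1$. Take $q_0=1/(\pi\cosh)$ and
$$\ell=\max\{(H\varepsilon)^{1/(\beta+1)},\varepsilon^{1/k}\},\qquad H_1=\lceil H/2\rceil,\qquad\gamma=\varepsilon/2,\qquad\tau=H_1\gamma/\ell .$$
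Since $H\varepsilon/\ell=\Delta$, we have
$$\Delta/4\le\tau\le\ell^\beta/2.\tag{6.2}$$

The dynamics are $f_t(x,u)=x+ue_1$ for $t<H_1$, and $f_t(x,u)=2x+ue_1$ afterwards. For $t\le H_1$, set
$$\Psi_t(x)=x+t\gamma S_\theta(x)e_1.$$
This is a diffeomorphism, because $|\nabla\Psi_t-\mathbb I_d|\le\tau\le1/2$. It preserves each cell and each inner cube $\ell(j+[\frac14,\frac34]^d)$.

The expert is $\pi_t^*=\gamma S_\theta\circ\Psi_t^{-1}$ for $t<H_1$, and $\pi^*_t=0$ afterwards. Its state at time $t\le H_1$ is $\Psi_t(x_0)$, and from then on the state doubles at each step.

**Verification of the assumptions.** Rescaling by $\ell$ and differentiating the inverse map gives
$$|\nabla\Psi_t^{-1}|\le2,\qquad|\nabla^i\Psi_t^{-1}|\le C_i\tau\ell^{1-i}\quad(i\ge2).$$
Hence $|\pi_t^*|\le\varepsilon$ and $|\nabla^k\pi^*_t|\le C\varepsilon\ell^{-k}\le C$. For $\widehat\pi=0$, we have $E_t=-\pi_t^*e_1$. The map $F_t$ is either $\Psi_{t+1}\circ\Psi_t^{-1}$ or $2\,\mathrm{id}$, so its inverse Jacobian is bounded by $3$.

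For $t\le H_1$, the expert's density is
$$p_t=\frac{p_0}{1+t\gamma\,\partial_1S_\theta}\circ\Psi_t^{-1}.$$
The first two derivatives of $\log p_0$ are bounded, so
$$|\nabla^i\log p_t|\le C(1+\tau\ell^{-i}),\qquad i=1,2.$$
By (6.2), the right side is bounded for $i\le\beta$. The later dilations only decrease these derivatives. This gives Assumption 3.6, and Proposition 3.3(1) gives Assumption 3.2.

**The lower bound.** The function $\zeta_j$ is affine on the inner cube of $Q_j$. Therefore
$$\mu_{H_1}(G)=\mu_0(G)-c_1\tau\sum_{j\in U}\mu_0(\chi_j).$$
For $t\ge H_1$, put $G_t(x)=G(2^{H_1-t}x)$, so that $\mu_t(G_t)=\mu_{H_1}(G)$.

The dynamics and the initial law do not depend on $\theta$. Thus $\widehat\mu_t$ is determined by the returned policy, and $\mathbb E\,\widehat\mu_t(G_t)=0$. Likewise $\mathbb E\,\mu_0(G)=0$. By (6.1) and (6.2),
$$\mathbb E\big[\widehat\mu_t(G_t)-\mu_t(G_t)\big]\ge c_1c_2\tau\ge c\Delta,\qquad H_1\le t\le H.\tag{6.3}$$
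This proves part 2.

For part 3, note that $\ell\ge\sqrt\varepsilon$, so $\log_2(1/\ell)\le H/4$. The cost $\frac12+G_t$ is therefore $1$-Lipschitz for all $t\ge H_1+\lceil H/4\rceil$. There are at least $(H-1)/4\ge H/8$ such times. Use constant costs at the other times and sum (6.3). ∎

**Remark 6.1.** If $\varepsilon=n^{-k/d}$ and $H\le n^{(k-\beta-1)/d}$, we can take $R=1$. The initial law is then fixed, and the experts lie in a fixed $C^k$ ball of functions supported in the unit cube. The lower bound becomes $cHn^{-(k-1)/d}$, a loss of one derivative relative to regression.

**Remark 6.2.** For $d\ge2$, the cost can be fixed before the demonstrations are drawn. Define $G$ by summing over all of $J$. After the dilation is undone, actions cannot change the last $d-1$ coordinates. Take $R$ so large that a fresh initial state shares a row of cells with some demonstration with probability at most $c_1c_2\tau$. Outside this event, the learner's value of $G_t$ has mean zero. So (6.3) loses at most a factor of two.

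### 6.3. Proof of Theorem 4.2

We use Section 6.1 in dimension one, with $y\sim\mathcal N(0,R^2)$ and
$$\pi^*(y)=\frac{\varepsilon}{32}S_\theta(y),\qquad\tau=\frac{\varepsilon}{32\ell}\le\frac1{32}.$$

**Part (a).** Take $\ell=\varepsilon^{1/3}$. Adjoin an independent state coordinate $z\sim\mathcal N(0,1)$, and let
$$f_0\big((y,z),u\big)=(y+w,\ z+w^2),\qquad w=u-\pi^*(y).$$
The expert leaves the state unchanged. If $p$ is the joint density, the left side of (3.2) is at most
$$w^2\big(\|\partial_y^2p\|_{L^1}+2\|\partial_zp\|_{L^1}\big)\le3w^2,$$
so the assumptions hold.

Condition as in Section 6.1, and also on $(y,z,u)$. If $y$ lies in no cell indexed by $U$, then $G(y+w)$ has mean zero. If $y\in Q_i$ with $i\in U$, only the $i$-th term of $G$ can have nonzero mean. With $Y=y/\ell-i$, this mean is
$$\tfrac12\big[\zeta(Y+u/\ell+\tau\chi(Y))-\zeta(Y+u/\ell-\tau\chi(Y))\big].$$
It is always at least $-\tau$, and it equals $c_1\tau\chi(Y)$ when $|u|\le\ell/16$. Under the expert, $G$ has mean zero. By (6.1),
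$$\mathbb E\,\mathrm{Err}\ge\tau\big(c_2-2\,\mathbb P(|u|>\ell/16)\big).$$
If $\mathbb P(|u|>\ell/16)\le c_2/4$, this is at least $c\varepsilon^{2/3}$.

Otherwise, choose a constant $z_0$ with $\mathbb P(|z|>z_0)\le c_2/8$. With probability at least $c_2/8$, we have both $|z|\le z_0$ and $|w|\ge\ell/32$. The increasing test function $\varphi(z)=1/(1+e^{-z})$ then gives
$$\mathbb E\,\mathrm{Err}\ge\mathbb E\big[\varphi(z+w^2)-\varphi(z)\big]\ge c\ell^2=c\varepsilon^{2/3}.$$

**Part (b).** Take $\ell=\varepsilon^{1/k}$ and
$$f_0(y,u)=y+\frac{u-\pi^*(y)}{2L_0}.$$
The experts have bounded $C^k$ norm, and Proposition 3.3(1) gives (3.2).

Let $\pi$ be the returned policy, and put $\Gamma(y)=y+\pi(y)/(2L_0)$. Its difference quotients lie in $[\frac12,\frac32]$, so it is a bijection. The learner's next state $y'$ satisfies
$$\Gamma^{-1}(y')=y-\vartheta\,\frac{\pi^*(y)}{2L_0}\qquad\text{for some }\vartheta\in[\tfrac23,2].$$
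This displacement is at most $\ell/32$, and it vanishes outside the inner intervals. Hence
$$G(\Gamma^{-1}y')\ge G(y)+\frac{c_1\tau}{3L_0}\sum_{j\in U}\chi_j(y).$$
The map $\Gamma$ is determined by the returned policy, so $\mathbb E\,\mu_1(G\circ\Gamma^{-1})=0$. Also $\mathbb E\,\mu_0(G)=0$. Testing with $G\circ\Gamma^{-1}$ and using (6.1) gives $\mathbb E\,\mathrm{Err}\ge c_1c_2\tau/(3L_0)$. ∎

## 7. Conclusion

Spread demonstrations suffice for offline imitation in continuous control, without stability of the system, the expert or the learner. For spread of order $\beta\in\{1,2\}$ and $C^k$ errors, the optimal total variation error has order
$$\min\{1,\ (H\varepsilon)^{\beta/(\beta+1)},\ H\varepsilon^{1-1/k}\}.$$
It is attained by behavior cloning with a suitable amount of action noise, possibly none.

Our bounds concern state distributions, not individual trajectories. They deteriorate when the expert concentrates its states along an actuated direction, because $\Lambda_t$ then grows. The lower bounds of [3] show that some restriction is unavoidable. A natural next problem is to treat systems that are stable in some directions and spread in the others.

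## Appendix A. Proof of Proposition 3.3

**Part 1.** Translations satisfy $T_wT_{w'}=T_{w+w'}$. For $z=B_tw$, integration along the segment gives
$$\|\sqrt p(\cdot-z)-\sqrt p\|_{L^2}\le\|\partial_z\sqrt p\|_{L^2},\qquad \|p(\cdot-z)+p(\cdot+z)-2p\|_{L^1}\le\|\partial_z^2p\|_{L^1}.$$
These are the required bounds.

**Part 2.** The left sides of (3.1) and (3.2) are at most $4$. After enlarging $C$, we may therefore assume that $|w|$ and $|w'|$ are below a small constant depending on $d,m,M$.

Put $\xi_w=\Phi_{t,w}-\mathrm{id}$. Since $\xi_0=0$, Taylor's theorem in $w$ gives
$$\|\xi_w\|_{C^2}\le C|w|,\qquad\|\xi_w+\xi_{-w}\|_{C^1}\le C|w|^2.\tag{A.1}$$

*Proof of (3.1).* Let $\xi$ be a bounded $C^1$ field with $|\nabla\xi|\le1/2$, and put $\Xi_s=\mathrm{id}+s\xi$ for $s\in[0,1]$. The $s$-derivative of $(\sqrt p\circ\Xi_s)\sqrt{\det\nabla\Xi_s}$ is
$$\Big[\xi\cdot(\nabla\sqrt p)\circ\Xi_s+\tfrac12(\sqrt p\circ\Xi_s)\,\mathrm{tr}\big((\nabla\Xi_s)^{-1}\nabla\xi\big)\Big]\sqrt{\det\nabla\Xi_s}.$$
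We bound its $L^2$ norm by a change of variables and integrate in $s$. Since the Hellinger distance is invariant under bijections,
$$\mathrm{Hel}\big((\mathrm{id}+\xi)_\#p,p\big)\le\tfrac12\sqrt{I(p)}\,\|\xi\|_\infty+d\,\|\nabla\xi\|_\infty.\tag{A.2}$$
This computation applies to smooth $\sqrt p$, and it extends to $\sqrt p\in W^{1,2}$ by approximation. Taking $\xi=\xi_w$ proves the first bound in (3.1).

For the second bound, let
$$\Theta=\Phi_{t,w+w'}^{-1}\circ\Phi_{t,w}\circ\Phi_{t,w'}-\mathrm{id}.$$
It has bounded derivatives of orders one to three in $(y,w,w')$, and it vanishes when $w=0$ or $w'=0$. Hence $\|\Theta\|_{C^1}\le C|w||w'|$. By (A.2) and the inequality $\|\alpha-\alpha'\|\le2\,\mathrm{Hel}(\alpha,\alpha')$,
$$\|T_wT_{w'}p-T_{w+w'}p\|=\|(\mathrm{id}+\Theta)_\#p-p\|\le C\big(1+\sqrt{I(p)}\big)|w||w'|.$$

*Proof of (3.2).* Expanding a test function to second order gives the distributional identity
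$$T_wp=p-\nabla\cdot(\xi_wp)+\int_0^1(1-s)\sum_{i,j}\partial_i\partial_j\Big[(\mathrm{id}+s\xi_w)_\#\big(\xi_w^{(i)}\xi_w^{(j)}p\big)\Big]\,ds.$$
The maps $\mathrm{id}+s\xi_w$ and their inverses have bounded derivatives of orders one to three. By the change-of-variables formula, their pushforwards are uniformly bounded on $W^{2,1}$. So (A.1) bounds the integral term in $L^1$ by $C|w|^2\|p\|_{W^{2,1}}$.

Now add the identities for $w$ and $-w$. The first-order terms sum to $-\nabla\cdot((\xi_w+\xi_{-w})p)$, which obeys the same bound by (A.1). ∎

## Appendix B. A Local Gagliardo–Nirenberg Inequality

We include a proof of the standard estimate used in Section 5.3.

**Lemma B.1.** *Let $E:\mathbb R^d\to\mathbb R^d$ be $C^k$ with $|\nabla^kE|\le M$. For every closed ball $B$ of radius $\ell$,*
$$\sup_B\big(\ell^{-1}|E|+|\nabla E|\big)\le C(d,k)\Big(\frac1{\ell\,|B|}\int_B|E|+M\ell^{k-1}\Big).$$

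*Proof.* Let $P$ be the Taylor polynomial of $E$ of degree $k-1$ at the center of $B$. On $B$ we have $|E-P|\le CM\ell^k$ and $|\nabla(E-P)|\le CM\ell^{k-1}$. All norms on polynomials of degree less than $k$ on the unit ball are equivalent. Rescaling gives
$$\sup_B\big(\ell^{-1}|P|+|\nabla P|\big)\le\frac{C}{\ell\,|B|}\int_B|P|.$$
Replacing $P$ by $E$ on both sides costs at most $CM\ell^{k-1}$. ∎
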